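# Tight Memorization Bounds for Knowledge-Augmented Next-Symbol Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that can consult a Knowledge Base (KB) should need to memorize less of its training data. Kang et al. (2023) formalized this for noiseless next-symbol prediction with $n$ examples and $N$ reference strings. With a KB of $K$ strings, they showed that $O(\min(N,n)\log(K/\epsilon))$ bits of memorization suffice for $\epsilon$-suboptimality. We reduce the cost per example exponentially, from $\log(K/\epsilon)$ to $\log\min(\log K,1/\epsilon)$, and to zero when the strings are long enough. For $n$ proportional to $N$, we determine the optimal memorization to within $O(1)$ bits per example, for every string length and every $\epsilon\ge0$. We then treat the noisy problem, which their theorem does not cover, and determine the whole trade-off between memorization and error to leading order. This yields a sharp threshold between zero and $\Theta(n\log K)$ memorization. It also gives the exact constant in front of $n\log K$ for learners that compete with the best KB-assisted predictor.

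## 1 Introduction

Accurate prediction can force a model to retain much of its training set. Brown et al. [1] proved this for next-symbol prediction from noisy prefixes of length-$d$ reference strings. In their problem, a near-optimal model $M$ trained on a sample $X$ from a task $P$ satisfies $I(X;M\mid P)=\Omega(nd)$.

Retrieval is a natural remedy. Kang et al. [2] give the predictor an unordered KB holding the $N$ references and $R$ irrelevant strings. Their learner stores a short prefix of one example per reference and later uses it as a search key. With $K=N+R$, each key costs about $2\log K+\log(1/\epsilon)$ bits. The result has no matching lower bound, and exact matching of keys requires noiseless data. This leaves a basic question: *how much memorization is necessary once a KB is available?*

Our starting point is that the test input is itself a search key. After $O(\log K)$ symbols it identifies the reference with no help from the model. Memory is therefore useful only on the first $O(\log K)$ positions, where it can predict symbols directly or make identification happen sooner. We find the best combination of these two uses and prove that no other strategy does better.

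The contributions are the following.

- **A stronger upper bound.** In the setting of [2], $O(\min(N,n)\log(2+\min(\log K,1/\epsilon)))$ bits suffice, and $\epsilon=0$ is allowed. If $n\le N$ and $d\ge1+4\ln K$, an empty model suffices, even for an adversarial KB (Theorem 3).
- **A matching lower bound.** Without noise, and with $n$ proportional to $N$, we determine the optimal memorization up to an additive $O(n)$ (Theorem 4).
- **The exact trade-off under noise.** We reduce the problem to an optimization over single-symbol channels (Theorem 5), and derive a sharp threshold and an exact leading constant (Corollary 6).

## 2 Related Works

**Necessity of memorization.** The prediction problem and the measure $I(X;M\mid P)$ come from Brown et al. [1]. Feldman, Kornowski and Lyu [3] and Feldman, Lyu and Talwar [4] bound this measure for classification and estimation through strong data processing inequalities. Our ratio $\rho_m$ is the factor in [4, Proposition 2.3], specialized to one symbol. Wang, Xu and Guo [5] give a rate-distortion bound for closed-book factual recall. The predictors in these results have no KB.

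**Knowledge-augmented models.** The closest result is Theorem 2 of Kang et al. [2]. Later work separates tool use from in-weight storage for verification [6] and for factual recall [7]. We know of no earlier improvement of the bound in [2], and of no lower bound for its KB-assisted predictor.

**Identification from compressed data.** Westover and O'Sullivan [8], Tuncel [9], and Tuncel and Gündüz [10] study the storage needed to identify or reconstruct a database entry from a noisy query. We borrow the principle that identification requires $\log K$ bits of information. In our problem the query arrives sequentially, and the time of identification is random and controlled by the learner. Handling this time is the main difficulty in the lower bound.

## 3 Effect of Knowledge-Augmentation on Memorization

### 3.1 Background

We write $\log$ for the base-2 logarithm, $h$ for binary entropy, $x_+=\max(x,0)$, and $\log^+x=(\log x)_+$.

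A task $P$ consists of independent uniform references $c_1,\dots,c_N\in\{0,1\}^d$. To draw an example, choose a subpopulation $j\in[N]$ and a length $t\in[d]$ uniformly. Flip each of the first $t$ symbols of $c_j$ independently with probability $p\in[0,1/2)$, obtaining $z_{1:t}$. The input is $Z=(j,z_{1:t-1})$ and the label is $Y=z_t$.

A learner maps $X\sim P^{\otimes n}$ to a model $M=\mathcal A(X)$. Let $\mathrm{err}(\mathcal A_{\rm OPT})$ be the least error achievable without a KB.

**Theorem 1 (Brown et al. [1]).** *Fix $p\in(0,1/2)$ and let $N=n$. Without a KB, any learner with error at most $\mathrm{err}(\mathcal A_{\rm OPT})+o(1)$ has $I(X;M\mid P)=\Omega(nd)$.*

Noise matters here. When $p=0$, the sample is determined by $P$ and its indices and lengths, so $I(X;M\mid P)\le n\log(Nd)$ for every learner. To show that a KB overcomes Theorem 1, one must therefore treat $p>0$.

A KB is an unordered multiset $S$ of $K=N+R$ strings containing $c_1,\dots,c_N$. Put $k=\log K$. In an *arbitrary KB*, the other $R$ strings may depend on $P$ in any way, but are independent of the examples given $P$. In a *random KB* they are independent and uniform, as in the collision estimate of [2].

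The learner does not see $S$. An inference algorithm $\varphi$ does, and its error is
$$\mathrm{err}^\varphi(\mathcal A)=\Pr(\varphi(Z,M,S)\ne Y).$$
Both algorithms may be randomized. The pair $(\varphi,\mathcal A)$ is *$\epsilon$-suboptimal* if $\mathrm{err}^\varphi(\mathcal A)\le \mathrm{err}(\mathcal A_{\rm OPT})+\epsilon$. For a random KB, let $\mathrm{Mem}(\epsilon)$ be the infimum of $I(X;M\mid P)$ over such pairs.

A subpopulation is *seen* if it occurs in $X$. This has probability $\chi=1-(1-1/N)^n$, and $N\chi\le\min(N,n)$.

**Theorem 2 (Kang et al. [2]).** *For $p=0$ and $\epsilon>0$,*
$$\mathrm{Mem}(\epsilon)=O\Big(\min(N,n)\log^+\frac{\chi K(K-1)}{2\epsilon}\Big).$$

### 3.2 Memorization with Knowledge-Augmentation

Define
$$\zeta=1-2\sqrt{p(1-p)},\qquad d_*=d\min(1,N/n),\qquad \Lambda=2+\min(k,1/\epsilon).$$

**Theorem 3.** *Let $N,n,d,R$ be arbitrary and let $\epsilon\ge0$. In each case below, there is a pair with the stated memorization that is $\epsilon$-suboptimal for an arbitrary KB.*

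*(a) If $d_*+4\epsilon d\ge1+4\ln K/\zeta$, the model is empty and $I(X;M\mid P)=0$.*

*(b) If $p=0$, then $I(X;M\mid P)\le N\chi\,(\log\Lambda+\log(1/\chi)+O(1))$.*

*(c) If $p>0$, then $I(X;M\mid P)=O_p(\min(N,n)(1+k))$.*

*Moreover, for $p=0$ and a random KB with $K\le2^d$,*
$$\mathrm{Mem}(\epsilon)=O(\min(N,n)\log\Lambda).\tag{1}$$

The condition $K\le2^d$ is implicit in [2], where $S$ is a set of $K$ strings. Thus (1) improves Theorem 2 in its own setting. The next theorem shows that the improvement is optimal and gives the dependence on $d$.

**Theorem 4.** *Let $p=0$, $N\to\infty$ and $n/N\to\lambda\in(0,\infty)$. Uniformly in $d$, $R$ and $\epsilon\ge0$,*
$$\mathrm{Mem}(\epsilon)=N\chi\,\log^+\frac{d}{1+\epsilon d+(d-k)_+}+O_\lambda(N).$$
*In particular, both $\sup_d\mathrm{Mem}(\epsilon)$ and the value at $d=\lceil k\rceil$ equal $N\chi\log\Lambda+O_\lambda(N)$.*

The proofs are in Appendices A.2 and A.3.

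### 3.3 The Exact Trade-off with Symbol Corruption

Let $\hat c_j(t)$ be the prediction on a test example with subpopulation $j$ and length $t$. Since the label noise is independent,
$$\mathrm{err}^\varphi(\mathcal A)=p+(1-2p)\frac Dd,\qquad D=\frac1N\sum_{j=1}^N\sum_{t=1}^d\Pr(\hat c_j(t)\ne c_j(t)).\tag{2}$$
For a random KB and $\beta>0$, set
$$V(\beta)=\inf_{(\varphi,\mathcal A)}\Big\{\frac{I(X;M\mid P)}N+\beta D\Big\}.$$
Two pairs can be mixed by an independent coin stored in the model. The achievable region is therefore convex, and $V$ describes its lower boundary.

Now let $0<p<1/2$ and $C=1-h(p)$. Let $B$ be a uniform bit, $W$ a vector of $m$ independent noisy copies of $B$, and $B'$ one further copy. A *sketch of order $m$* is a finite-valued randomized function $U$ of $W$. Define
$$r(U)=I(W;U\mid B),\qquad f(U)=\min_g\Pr(g(U)\ne B),$$
$$a(U)=I(B;U,B'),\qquad b(U)=I(B;U).$$
Let $\rho_m$ be the infimum of $r(U)/b(U)$ over sketches of order $m$ with $b(U)>0$, and set $\rho_0=\infty$. For $m=1$, the supremum of $I(B;U)/I(W;U)$ is $(1-2p)^2$ [11]. Since $r(U)=I(W;U)-b(U)$, this gives
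$$\rho_1=\frac{4p(1-p)}{(1-2p)^2}.$$
Let $f_m=f(W)$ be the error of a majority vote over $m$ copies, so that $f_0=1/2$.

The *profile* of a subpopulation is $\mathbf m=(m_1,\dots,m_d)$, where $m_t$ counts its training examples of length at least $t$. A *plan* for $\mathbf m$ consists of a time $\tau\in\{0,\dots,d\}$ and a sketch $U_t$ of order $m_t$ for each $t$. Its cost and information are
$$\text{cost}=\sum_{t=1}^d r(U_t)+\beta\sum_{t\le\tau}f(U_t),\qquad \text{info}=\sum_{t\le\tau}a(U_t)+\sum_{t>\tau}b(U_t).$$
A plan is *$\kappa$-feasible* if $\tau=d$ or $\text{info}\ge\kappa$. Let $v_\kappa(\mathbf m)$ be the infimum of the cost over $\kappa$-feasible plans.

**Theorem 5.** *Fix $p\in(0,1/2)$ and $\beta>0$. Let $N\to\infty$ and $n/N\to\lambda\in(0,\infty)$. Uniformly in $d$ and $R$,*
$$V(\beta)=\mathbb E\,v_k(\mathbf m)+o(k),$$
*where $\mathbf m$ is the profile of a fixed subpopulation. If also $d/k\to\infty$, then*
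$$\frac{V(\beta)}k\to\sum_{m\ge0}\frac{e^{-\lambda}\lambda^m}{m!}\,\mu_m(\beta),\qquad \mu_m(\beta)=\min\Big\{\rho_m,\ \inf_{U\text{ of order }m}\frac{r(U)+\beta f(U)}{a(U)}\Big\}.$$

**Corollary 6.** *Fix $p\in(0,1/2)$, and let $N\to\infty$ and $n/N\to\lambda\in(0,\infty)$ with a random KB.*

*(a) Suppose $d/k\to\alpha\in(0,\infty)$. Fix $\epsilon\ge0$ such that*
$$\theta:=\int_0^1\mathbb E f_{\mathrm{Poisson}(\lambda u)}\,du+\frac{\epsilon}{1-2p}<\frac12.$$
*If $\alpha>1/(2C\theta)$, then $\mathrm{Mem}(\epsilon)=0$ for all large $N$. If $\alpha<1/(2C\theta)$, then $\mathrm{Mem}(\epsilon)=\Theta(n\log K)$.*

*(b) Suppose $d/k\to\infty$. The least achievable $D$ is $(e^{-\lambda}+o(1))\,k/(2C)$. The memorization necessary and sufficient to attain this value to leading order is*
$$(\Psi+o(1))\,N\log K,\qquad \Psi=\sum_{m\ge1}\frac{e^{-\lambda}\lambda^m}{m!}\rho_m .$$

The proofs are in Appendices A.4 and A.5.

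## 4 Learning and Inference Algorithms

### 4.1 Retrieval with the Test Prefix

Given $z_{1:t-1}$, sample an entry $s\in S$ with probability proportional to $\sqrt{\Pr(z_{1:t-1}\mid s)}$, and predict $s(t)$. We call this *prefix retrieval*. It is the randomized weighted majority rule of Littlestone and Warmuth [12], with the KB entries as experts. For $p=0$ it picks a uniform entry among those consistent with the prefix. It uses no training data.

### 4.2 Storing Rounded Prefixes

Let $L_j$ be the greatest length of a training example from $j$, with $L_j=0$ if $j$ is unseen. Put $G_j=d-L_j$.

When $p=0$, a stored prefix reveals only its length to an observer who knows $P$. We therefore coarsen the length. For an integer $w\ge1$, the *rounding learner* stores the first $(d-w\lceil G_j/w\rceil)_+$ symbols of $c_j$ for each seen $j$. Inference returns the stored symbol when there is one, and a fair coin otherwise.

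### 4.3 Sketching and Identification

Given a plan, the learner applies the sketch $U_t$ to its $m_t$ observations of position $t$, independently over $t$, and stores the outputs. For $t\le\tau$, inference predicts optimally from $U_t$.

Let $T_1=\lceil2\ln K/\zeta\rceil$. For $\tau<t\le T_1$, inference predicts with the entry of $S$ that maximizes
$$\mathrm{score}(s)=\sum_{i\le\tau}\log\big(2\Pr(B=s(i)\mid U_i,B'=z_i)\big)+\sum_{i>\tau}\log\big(2\Pr(B=s(i)\mid U_i)\big).$$
For $t>\max(\tau,T_1)$, it uses prefix retrieval.

## 5 Discussion

### 5.1 Comparison to Stored Search Keys

The benchmark $\mathcal A_{\rm OPT}$ has no KB, so it must guess at every position that the training data miss. For $n=N$ and $d\gg\log K$, the regime that motivates [2], prefix retrieval beats this benchmark with nothing stored.

Memorization of order $n\log K$ does become necessary in two noisy regimes. One is when the references are shorter than the threshold in Corollary 6(a). The other is when the benchmark also has the KB, as in Corollary 6(b).

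### 5.2 Limitations

Like Theorems 1 and 2, our results concern $I(X;M\mid P)$, which can be smaller than the length of the model. The lower bounds assume a random KB and $n$ proportional to $N$. For $m\ge2$, the constant $\rho_m$ is given by a variational formula. Our inference rules scan the whole KB, and we make no empirical claims about trained language models.

## 6 Conclusion

We determined how much memorization knowledge-augmented next-symbol prediction requires. Without noise, the worst-case cost per example is of order $\log\min(\log K,1/\epsilon)$. With noise, a single-symbol optimization gives the trade-off with error to leading order. In both cases, a KB with sufficiently long entries lets an empty model match the best learner without a KB.

## Appendix A: Proofs

### A.1 Additional Details

Since $D$ is a sum of marginal probabilities, we may take all test prefixes for $j$ from a single noisy copy $z$ of $c_j$. In lower bounds we may take $\varphi$ deterministic by fixing its best coins. We may also take $M$ finite-valued by replacing it with the prediction table it induces.

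We repeatedly use the fact that a nonnegative integer variable with mean $x$ has entropy at most $\log(e(1+x))$.

**The benchmark.** Without a KB, the positions are independent given $X$, so a majority vote at each position is optimal. We have $m_t\sim\mathrm{Bin}(n,(d-t+1)/(dN))$. Hence
$$D_{\rm OPT}=\sum_t\mathbb Ef_{m_t}\ge\tfrac12\mathbb EG_j,\qquad \mathbb EG_j=\sum_{u=1}^d\Big(1-\frac u{dN}\Big)^n,\tag{3}$$
with equality when $p=0$. Each summand lies between $(1-u/d_*)_+$ and $e^{-un/(dN)}$. The trapezoid rule for the convex lower bound and an integral comparison for the upper bound give
$$(d_*-1)/2\le\mathbb EG_j\le d_*.\tag{4}$$

**Isolating one reference.** Let $\Pi$ list the indices and lengths of the training examples. Let $\Gamma_j$ list the references of the seen subpopulations other than $j$. Remove these from a random KB to obtain $S_j$, of size $K_j$. Given $\Pi$, the multiset $S_j$ consists of $c_j$ and $K_j-1$ independent uniform strings that are independent of $(X,M,c_j,\Gamma_j)$.

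Suppose $n/N\to\lambda$. The number of unseen subpopulations has mean $N(1-\chi)$. Its variance is at most $N$, since the indicators are negatively correlated. So the event $\mathcal G$ that this number is at least $e^{-\lambda}N/2$ has probability $1-O_\lambda(1/N)$. Also $K_j\ge R+1\ge K/N$ always. Therefore
$$\log K_j\ge k-O_\lambda(1)\ \text{ on }\mathcal G,\qquad \mathbb E[k-\log K_j]=O_\lambda(1).\tag{5}$$

### A.2 Proof of Theorem 3

**Part (a).** Use prefix retrieval. Fix $S$ and the true reference $c\in S$, and put
$$\Phi_t=\sum_{s\in S}\prod_{i<t}\sqrt{\frac{\Pr(z_i\mid s(i))}{\Pr(z_i\mid c(i))}}.$$
Then $\Phi_1=K$ and $\Phi_{d+1}\ge1$. The factor at position $t$ has mean $1$ if $s(t)=c(t)$, and mean $1-\zeta$ otherwise.

Let $q_t$ be the probability of a mistake at position $t$ given $z_{1:t-1}$. Then $\mathbb E[\Phi_{t+1}\mid z_{1:t-1}]=(1-\zeta q_t)\Phi_t$. Jensen's inequality gives
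$$0\le\mathbb E\ln\Phi_{d+1}\le\ln K-\zeta\sum_t\mathbb Eq_t .$$
By the hypothesis, (3) and (4),
$$D\le\ln K/\zeta\le(d_*-1)/4+\epsilon d\le D_{\rm OPT}+\epsilon d.$$
Now apply (2).

In the remaining parts we may assume that the condition in (a) fails, so $d_*<1+4\ln K/\zeta$.

**Part (b).** The rounding learner discards at most $w-1$ known symbols per reference. Hence $D\le D_{\rm OPT}+(w-1)/2$.

Given $P$, its model is determined by the set of seen $j$ and their values $\lceil G_j/w\rceil$. An unseen subpopulation has the largest possible $G_j$, so $\mathbb E[G_j\mid j\text{ seen}]\le d_*$ by (4). Using $h(\chi)\le\chi\log(e/\chi)$, we obtain
$$I(X;M\mid P)\le H(M\mid P)\le N\chi\Big(\log\frac e\chi+\log\big(e(2+d_*/w)\big)\Big).\tag{6}$$
Take $w=1+\lfloor2\epsilon d\rfloor$. The pair is $\epsilon$-suboptimal, and $d_*/w\le\min(1+4\ln K,\,1/(2\epsilon))=O(\Lambda)$.

**Part (c).** Store the majority votes at positions $t\le L_j$. This attains $D_{\rm OPT}$. Given $P$, the model is determined by the lengths $L_j$ and the indicators that a stored vote is wrong. By the calculation in (6) with $w=1$ and $1/\chi\le K$, the lengths have entropy $O_p(N\chi(1+k))$.

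If $n<N$, the indicators have entropy at most $N\chi d\le nd_*$ given the lengths.

If $n\ge N$, use the Bhattacharyya bound $f_m\le(1-\zeta)^m$. The indicator at position $d-u+1$ then has mean at most $e^{-\zeta u/d_*}$. Since $h(x)\le2\sqrt x$, the indicators have total entropy at most
$$2N\sum_{u\ge1}e^{-\zeta u/(2d_*)}\le4Nd_*/\zeta.$$
In both cases the claim follows from $d_*=O_p(1+k)$.

**Bound (1).** Let $p=0$ with a random KB. By Jensen's inequality, prefix retrieval at position $t$ selects the true entry with probability
$$\mathbb E\frac1{1+\mathrm{Bin}(K-1,2^{1-t})}\ge\frac1{1+K2^{1-t}}.$$
Any other selected entry supplies an independent fair bit. Thus
$$\Pr(\hat c_j(t)\ne c_j(t))\le\begin{cases}1/2&\text{for all }t,\\ 1/3&\text{for }t\ge k.\end{cases}\tag{7}$$
Since $d\ge k$, the empty model has $D\le d/2-1/6$, while $D_{\rm OPT}\ge(1-\chi)d/2$. It is therefore $\epsilon$-suboptimal unless $\chi>1/(3d)+2\epsilon$.

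In that remaining case, $1/\chi=O(\Lambda)$. For $n<N$ this follows from $d=d_*<1+4\ln K$, and for $n\ge N$ it follows from $\chi\ge1-1/e$. Part (b) now gives (1). ∎

### A.3 Proof of Theorem 4

Put $A=1+\epsilon d+(d-k)_+$. Constants may depend on $\lambda$.

**Upper bound.** Use the rounding learner with
$$w=1+\lfloor2\epsilon d+(1-\chi)(d-k)_+/3\rfloor,$$
and use prefix retrieval on unseen subpopulations. By (7), retrieval lowers $D$ by at least $(1-\chi)(d-k)_+/6$. Rounding raises it by at most $(w-1)/2$. So the pair is $\epsilon$-suboptimal. Since $w=\Omega(A)$, inequality (6) gives the bound.

**Lower bound.** We show that the pattern of mistakes of an $\epsilon$-suboptimal pair reveals $L_j$ to within $O(A)$ on average.

Fix $j$, and let $\xi_t=\mathbf 1[\hat c_j(t)\ne c_j(t)]$. This is a function of $(P,M,S)$. Let $\mathcal F_t$ be generated by $X$, $M$, $\Gamma_j$, $S_j$ and $c_j(1{:}t)$.

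For $t>L_j$, given $\mathcal F_{t-1}$, the string $c_j$ is uniform among the entries of $S_j$ that begin with $c_j(1{:}t-1)$. Let $y_t$ be the distance from $1/2$ of the fraction of these entries whose next symbol is $1$. Then
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]\ge1/2-y_t.$$
Given $\Pi$, there are $1+\mathrm{Bin}(K_j-1,2^{1-t})$ such entries, and their next symbols are independent fair bits. Using $\mathbb E[1/(1+\mathrm{Bin}(K_j-1,x))]\le1/(K_jx)$, we get
$$\mathbb E[y_t^2\mid\Pi]\le\tfrac14\min(1,2^{t-1}/K_j).$$
Let $\Upsilon_j=\sum_{t>L_j}y_t$. Summing square roots and using (5),
$$\mathbb E\Upsilon_j\le\tfrac12\mathbb E(d-\log K_j)_++O(1)=O(A).$$
Let $F_j=\sum_{t\le L_j}\xi_t$. By (3) and $\epsilon$-suboptimality,
$$\frac1N\sum_j\mathbb EF_j\le\epsilon d+\frac1N\sum_j\mathbb E\Upsilon_j=O(A).$$

Let $\hat L_j$ be the smallest minimizer of $u\mapsto\sum_{t\le u}(\xi_t-1/4)$ on $\{0,\dots,d\}$. If $\hat L_j<L_j$, minimality gives $L_j-\hat L_j\le4F_j$. If $\hat L_j=L_j+u$ with $u\ge1$, it gives
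$$\Sigma_u:=\sum_{L_j<t\le L_j+u}\big(\xi_t-\mathbb E[\xi_t\mid\mathcal F_{t-1}]\big)\le\Upsilon_j-u/4 .$$
So either $u\le8\Upsilon_j$ or $\Sigma_u\le-u/8$. For each fixed $u$, given $\Pi$, the Azuma–Hoeffding inequality bounds the probability of the second event by $e^{-u/32}$. Therefore
$$\frac1N\sum_j\mathbb E|\hat L_j-L_j|\le\frac1N\sum_j\mathbb E[4F_j+8\Upsilon_j]+\sum_{u\ge1}ue^{-u/32}=O(A).$$

Let $J$ list the training indices, and write $L=(L_j)_j$ and $\hat L=(\hat L_j)_j$. The pair $(J,L)$ is a function of $X$ and is independent of $(P,S)$. Also, $S$ is independent of $(X,M)$ given $P$. Thus
$$I(X;M\mid P)=I(X;M\mid P,S)\ge I(J,L;M,P,S)\ge H(L\mid J)-H(L\mid J,\hat L).$$

Given $J$, the $L_j$ are independent. If $j$ occurs $n_j\ge1$ times, each value of $L_j$ has probability at most $n_j/d$. Since $\log n_j\le n_j$,
$$H(L\mid J)\ge N\chi\log d-n.$$
For the other term, encode the sign and magnitude of $L_j-\hat L_j$ for each seen $j$. Concavity gives
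$$H(L\mid J,\hat L)\le N\chi\big(1+\log(e(1+O(A)/\chi))\big).$$
So $I(X;M\mid P)\ge N\chi\log(d/A)-O(N)$. Nonnegativity allows us to replace $\log$ with $\log^+$.

For the last assertion, $d/A\le\min(k,1/\epsilon)$ for every $d$ once $k\ge1$. At $d=\lceil k\rceil$ we have $d/A\ge\min(k,1/\epsilon)/3$. ∎

### A.4 Proof of Theorem 5

In Lemmas 7–9, the profile is fixed and satisfies $m_1\le m$. Constants may depend on $p$, $\beta$ and $m$, but not on $d$. A sketch of order less than $m$ can be regarded as one of order $m$ that ignores some copies. In particular, $\rho_m$ is nonincreasing in $m$.

**Lemma 7.**

*(i) $\rho_m\ge2p^m$.*

*(ii) For $\kappa\ge0$, every plan with $\tau=\min(d,\lceil\kappa/C\rceil)$ is $\kappa$-feasible. Hence $v_\kappa\le\frac\beta2\min(d,\lceil\kappa/C\rceil)$, with equality for the zero profile.*

*(iii) For real $\kappa$ and $s\ge0$, we have $v_\kappa\le v_{\kappa+s}\le v_\kappa+O(s+1)$.*

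*(iv) Suppose $m_t=m$ for all $t\le\ell$, where $\kappa\to\infty$ and $\ell/\kappa\to\infty$. Then $v_\kappa/\kappa\to\mu_m(\beta)$.*

*Proof.* (i) Let $Q_i$ and $Q^x$ be the laws of $U$ given $B=i$ and given $W=x$. By convexity of relative entropy, and since $\Pr(x\mid B=i)\ge p^m$,
$$b(U)\le\frac14\sum_i\mathrm{KL}(Q_{1-i}\|Q_i)\le\frac14\sum_{i,x}\Pr(x\mid B=1-i)\,\mathrm{KL}(Q^x\|Q_i)\le\frac{r(U)}{2p^m}.$$

(ii) Every sketch has $a\ge C$. A constant sketch, and any sketch of order zero, has $(r,f,a,b)=(0,\frac12,C,0)$.

(iii) Increasing $\tau$ by one raises the cost by at most $\beta/2$. It raises the information by
$$a(U)-b(U)=H(B'\mid U)-h(p)\ge H(B'\mid W)-h(p)>0,$$
where $W$ has $m$ copies. After $O(s+1)$ such steps, either the information has risen by $s$ or $\tau=d$.

(iv) Every sketch satisfies $r+\beta f\ge\mu_ma$ and $r\ge\mu_mb$. So a plan with $\text{info}\ge\kappa$ costs at least $\mu_m\kappa$. A plan with $\tau=d$ costs at least $\beta f_md$, which is eventually larger.

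For the upper bound, fix a sketch $U$ of order $m$. Either use it on the first $\tau=\lceil\kappa/a(U)\rceil$ positions, or, if $b(U)>0$, take $\tau=0$ and use it on the first $\lceil\kappa/b(U)\rceil$ positions. Use constant sketches elsewhere. Both plans eventually fit within the first $\ell$ positions. Take the infimum over $U$. ∎

The next two lemmas concern the following *one-string problem*. The string $c=(c_1,\dots,c_d)$ is uniform, and subscripts now denote positions. The observation $W_t$ consists of $m_t$ noisy copies of $c_t$, and $M$ is a randomized function of $\mathbf W=(W_t)_t$. The KB holds $c$ and $2^\kappa-1$ independent uniform strings. The prediction $\hat c_t$ depends on $M$, the KB and $z_{1:t-1}$. The *loss* is
$$I(\mathbf W;M\mid c)+\beta\sum_t\Pr(\hat c_t\ne c_t).$$
We take $\kappa$ large and put $\Delta=\kappa^{3/4}$.

**Lemma 8.** *Some strategy has loss at most $v_\kappa(\mathbf m)+O(\kappa^{3/4})$.*

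*Proof.* Run the algorithm of Section 4.3 with $K=2^\kappa$, using a $(\kappa+2\Delta)$-feasible plan whose cost is within $1$ of optimal. By Lemma 7(iii), this cost is at most $v_\kappa+O(\Delta)$. It accounts exactly for the memorization and for the mistakes at $t\le\tau$. It remains to bound later mistakes when $\tau<d$. We use Shannon's threshold argument [13].

For an independent uniform string $s$, we have $\mathbb E\,2^{\mathrm{score}(s)}=1$. So the probability that some wrong entry scores at least $\kappa+\Delta$ is at most $2^{-\Delta}$.

The score of $c$ is a sum of independent terms with total mean $\bar\iota=\text{info}\ge\kappa+2\Delta$. Given a posterior $(\frac{1+y}2,\frac{1-y}2)$, a term has mean $1-h(\frac{1+y}2)\ge y^2/2$ and second moment
$$\tfrac{1+y}2\log^2(1+y)+\tfrac{1-y}2\log^2(1-y)=O(y^2).$$
The variance of the score is therefore $O(\bar\iota)$. By Chebyshev's inequality, the score is below $\kappa+\Delta$ with probability $O(\bar\iota/(\bar\iota-\kappa-\Delta)^2)=O(\kappa^{-1/2})$. Since $T_1=O(\kappa)$, the positions $\tau<t\le T_1$ contribute $O(\kappa^{1/2})$ expected mistakes.

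Finally, a wrong entry contributes $(1-\zeta/2)^{t-1}$ in expectation to $\Phi_t$, and the true entry contributes $1$. Prefix retrieval thus errs with probability at most $K(1-\zeta/2)^{t-1}$. The sum over $t>T_1$ is at most $2/\zeta$. ∎

**Lemma 9.** *Every strategy has loss at least $v_\kappa(\mathbf m)-O(\kappa^{3/4})$.*

*Proof.* We define an identification time that depends only on what the learner knows, show that the KB is useless before that time, and extract a plan.

Put $T=\min(d,\lceil\kappa/C\rceil)$ and $I=I(\mathbf W;M\mid c)$. By Lemma 7(ii), we may assume $I\le\beta T/2=O(\kappa)$. Write $c_{-t}$ for $c$ with position $t$ removed.

It helps to describe sketches by their posteriors. Let $\pi$ be the law of $W$ in Section 3.3. Given a distribution $\nu$, draw $W\sim\nu$ and then draw $(B,B')$ from their original conditional law given $W$. Set
$$\mathsf f(\nu)=\min_i\Pr_\nu(B=i),\qquad \mathsf a(\nu)=1-H_\nu(B\mid B'),$$
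$$\mathsf b(\nu)=1-H_\nu(B),\qquad \mathsf r(\nu)=\mathrm{KL}(\nu\|\pi)-\mathsf b(\nu).$$
All four are nonnegative, the last by data processing. If $\nu$ is the posterior of $W$ given a sketch $U$, their expectations are $f(U)$, $a(U)$, $b(U)$ and $r(U)$. Conversely, by Bayes' rule, every finitely supported random $\nu$ with mean $\pi$ arises from a sketch.

*Step 1: concentration of information.* For $0\le t\le T$, let
$$\iota_t=\log\big(2^d\Pr(c\mid M,z_{1:t})\big)=\log\Pr(M\mid c)+\log\frac{\Pr(z_{1:t}\mid c)}{\Pr(M,z_{1:t})},$$
and let $g_t=\mathbb E[\iota_t\mid\mathbf W,M]$. We claim that
$$\mathbb E(\iota_t-g_t)^2=O(\kappa).\tag{8}$$

Given $(\mathbf W,M)$, the pairs $(c_s,z_s)$ are independent, so the Efron–Stein inequality applies to each term of $\iota_t$. The second term depends on only $t$ pairs. Changing one pair changes it by at most $2\log\frac{1-p}p$, so its conditional variance is $O(\kappa)$.

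Flipping $c_s$ changes the first term by $\pm\ell_s$, where $\ell_s$ is the posterior log-odds of $c_s$ given $(M,c_{-s})$. The variable $(M,c_{-s})$ is independent of $c_s$ given $W_s$, so it is a sketch of $W_s$. Hence $|\ell_s|\le m\log\frac{1-p}p$. On this range, squared log-odds are at most a constant times one minus the posterior entropy. Lemma 7(i) gives
$$\mathbb E\ell_s^2=O\big(I(c_s;M,c_{-s})\big)=O\big(I(W_s;M,c_{-s}\mid c_s)\big)=O\big(I(W_s;M\mid c)\big).$$
The $W_s$ are independent given $c$, so $\sum_sI(W_s;M\mid c)\le I=O(\kappa)$. This proves (8).

*Step 2: the identification time.* Let $\tau$ be the least $t\in\{0,\dots,T\}$ with $g_t>\kappa-2\Delta$, or $T$ if there is none. It is a function of $(\mathbf W,M)$. By (8), for $1\le t\le T$,
$$\Pr(t\le\tau,\ \iota_{t-1}>\kappa-\Delta)=O(\kappa^{-1/2}).\tag{9}$$

Put $U_t=(M,\tau,c_{-t})$. Given $W_t$, this is independent of $(c_t,z_t)$, so it is a sketch of $W_t$. Let $\nu_t$ be the posterior of $W_t$ given $U_t$. Conditional independence again gives
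$$\sum_t\mathbb E\,\mathsf r(\nu_t)=\sum_tI(W_t;M,\tau\mid c)\le I+\log(T+1).\tag{10}$$

*Step 3: the KB does not help up to time $\tau$.* This is a soft-covering estimate in the style of [14]. Fix $1\le t\le T$. Let $Q=(M,z_{1:t-1})$ and $\mathcal E=\{t\le\tau,\ \iota_{t-1}\le\kappa-\Delta\}$. Define
$$\psi(s)=2^d\Pr(c=s,\ \mathcal E\mid Q).$$
Then $\psi\le2^{\kappa-\Delta}$, and $\psi$ has mean at most $1$ on a uniform string.

Put the KB in uniformly random order. Given $Q$, the probability that it equals $(s^1,\dots,s^{2^\kappa})$, that $\mathcal E$ holds, and that $c_t=i$, is the uniform probability of this list multiplied by
$$\Xi_i=2^{-\kappa}\sum_u\psi(s^u)\,\mathbf 1[s^u_t=i].$$
Under the uniform law on lists, $\Xi_i$ has mean $\Pr(\mathcal E,c_t=i\mid Q)$ and variance at most $2^{-\Delta}$. Therefore
$$\Pr(\hat c_t\ne c_t\mid Q)\ge\mathbb E_{\rm unif}\min(\Xi_0,\Xi_1)\ge\min_i\Pr(\mathcal E,c_t=i\mid Q)-2^{1-\Delta/2}.$$

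Take expectations, and use (9) to replace $\mathcal E$ with $\{t\le\tau\}$. Conditioning further on $(\tau,c_{-t})$ can only lower the expected minimum. After this conditioning, $z_{1:t-1}$ says nothing more about $c_t$. Summing over $t\le T$ gives
$$\sum_t\Pr(\hat c_t\ne c_t)\ge\mathbb E\sum_{t\le\tau}\mathsf f(\nu_t)-O(\kappa^{1/2}).\tag{11}$$

*Step 4: the information at time $\tau$.* Let $\sigma<T$ satisfy $\Pr(\tau=\sigma)>0$. Since $\tau$ is a function of $(\mathbf W,M)$,
$$\kappa-2\Delta<\mathbb E[g_\sigma\mid\tau=\sigma]=\mathbb E[\iota_\sigma\mid\tau=\sigma].$$
Gibbs' inequality and the chain rule give
$$\mathbb E[\iota_\sigma\mid\tau=\sigma]\le d-H(c\mid M,z_{1:\sigma},\tau=\sigma)\le\sum_t\big(1-H(c_t\mid M,z_{1:\sigma},c_{-t},\tau=\sigma)\big).$$
In the $t$-th term, every $z_s$ with $s\ne t$ can be dropped. Hence
$$\mathbb E\Big[\sum_{t\le\sigma}\mathsf a(\nu_t)+\sum_{t>\sigma}\mathsf b(\nu_t)\ \Big|\ \tau=\sigma\Big]>\kappa-2\Delta.\tag{12}$$

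*Step 5: extracting a plan.* Conditioning on $\tau$ changes the law of $W_t$. As in change-of-measure converses [15], we control this change through relative entropy.

Fix $\sigma\le T$ of positive probability, and let $\omega=\log(1/\Pr(\tau=\sigma))$. Let $\pi_t$ be the law of $W_t$, and let $\pi'_t=\mathbb E[\nu_t\mid\tau=\sigma]$ be its conditional law. Since the $W_t$ are independent,
$$\sum_t\mathrm{KL}(\pi_t'\|\pi_t)\le\mathrm{KL}(P_{\mathbf W\mid\tau=\sigma}\|P_{\mathbf W})\le\omega .$$
Put $\delta_t=\max_x|\pi'_t(x)/\pi_t(x)-1|$. Pinsker's inequality and $\pi_t(x)\ge p^m$ give $\sum_t\delta_t^2=O(\omega)$.

Let $\eta=\kappa^{-1/4}$. At most $O(\omega/\eta^2)$ positions have $\delta_t>\eta$. Use the constant sketch at those positions. At every other position,
$$\pi''_t=\frac{\pi_t-(1-\eta)\pi'_t}{\eta}$$
satisfies $|\pi''_t/\pi_t-1|\le\delta_t/\eta\le1$. It is therefore a distribution, and $\mathsf r(\pi''_t)\le\mathrm{KL}(\pi''_t\|\pi_t)=O(\delta_t^2/\eta^2)$.

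At such a position, take the posterior to be $\pi''_t$ with probability $\eta$. Otherwise draw it from the law of $\nu_t$ given $\tau=\sigma$. This random posterior has mean $\pi_t$, so it defines a sketch.

These sketches and the time $\sigma$ form a plan whose cost is at most
$$\mathbb E\Big[\sum_t\mathsf r(\nu_t)+\beta\sum_{t\le\sigma}\mathsf f(\nu_t)\ \Big|\ \tau=\sigma\Big]+O(\eta\kappa+\omega/\eta^2).$$
If $\sigma=T$, the plan is $\kappa$-feasible by Lemma 7(ii). If $\sigma<T$, then (12) and $0\le\mathsf a,\mathsf b\le1$ show that its information is at least $(1-\eta)(\kappa-2\Delta)-O(\omega/\eta^2)$. In both cases, Lemma 7(iii) yields
$$v_\kappa\le\mathbb E\Big[\sum_t\mathsf r(\nu_t)+\beta\sum_{t\le\tau}\mathsf f(\nu_t)\ \Big|\ \tau=\sigma\Big]+O(\kappa^{3/4}+\omega\kappa^{1/2}).$$
Average over $\sigma$. The mean of $\omega$ is $H(\tau)\le\log(T+1)$, so (10) and (11) finish the proof. ∎

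**Lower bound in Theorem 5.** Let $X^j$ denote the training symbols from subpopulation $j$. The list $\Pi$ is a function of $X$, and the $X^j$ are independent given $(P,\Pi)$. Hence
$$I(X;M\mid P)\ge\sum_jI(X^j;M\mid P,\Pi)=\sum_jI(X^j;M,\Gamma_j\mid c_j,\Pi).$$
The equality holds because, given $\Pi$, the list $\Gamma_j$ is independent of $(c_j,X^j)$, and the other unseen references are independent of all the variables involved.

Given $\Pi$, subpopulation $j$ is an instance of the one-string problem with model $(M,\Gamma_j)$ and KB $S_j$. Fix a cap $m$. When $\mathcal G$ holds and $m_1\le m$, Lemma 9, Lemma 7(iii) and (5) bound its loss below by $v_k(\mathbf m)-O_m(k^{3/4})$.

By Markov's inequality, the excluded event has probability at most $\lambda/m+o(1)$. The loss is always nonnegative. By Lemma 7(ii), $v_k=O(k)$ with a constant independent of $m$. Thus
$$V(\beta)\ge\mathbb Ev_k(\mathbf m)-O(k/m)-o(k).$$
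Let $m\to\infty$ after $N\to\infty$.

**Upper bound in Theorem 5.** Fix $m$ and put $d'=\min(d,\lceil k^2\rceil)$. The learner truncates each example to at most $d'$ symbols, and discards the examples of any subpopulation with more than $m$ of them. For each subpopulation, it stores the resulting profile $\mathbf m'$ and the sketches of Lemma 8.

A stored profile takes at most $(d'+1)^m$ values, so it costs $O_m(\log k)$ bits. Given $P$ and the stored profiles, the sketches are independent and their costs add. The other $K-1$ entries of $S$ are uniform and independent of this subpopulation's reference and data. Lemma 8 therefore gives
$$V(\beta)\le\mathbb Ev_k(\mathbf m')+O_m(k^{3/4}).$$

Discarding changes $\mathbb Ev_k$ by $O(k/m)$. Truncation matters only if $d>k^2$. In that case, with probability $1-o(1)$, all examples of the subpopulation have length at least $k^{3/2}$. Lemma 7(iv) then applies to both profiles with the same limit, so truncation changes $\mathbb Ev_k$ by $o(k)$. Again let $m\to\infty$ after $N\to\infty$.

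**The limit $d/k\to\infty$.** The count $m_1$ converges in law to $\mathrm{Poisson}(\lambda)$. With probability $1-o(1)$, all examples of the subpopulation have length at least $\sqrt{dk}$. Lemma 7(iv) and the uniform bound $v_k=O(k)$ give the stated limit. ∎

### A.5 Proof of Corollary 6

**Part (a).** By (2), (3) and Poisson approximation, $\epsilon$-suboptimality means
$$D\le D_{\rm OPT}+\frac{\epsilon d}{1-2p}=(\theta\alpha+o(1))k.$$
Lemma 8 with the zero profile gives an empty model with $D\le k/(2C)+o(k)$. This proves the case $\alpha>1/(2C\theta)$.

Now suppose $\alpha<1/(2C\theta)$. Then $\theta\alpha<\frac12\min(\alpha,1/C)$. Choose $\gamma\in(0,1/2)$ and $m\ge1$ such that
$$(\tfrac12-\gamma)\Pr(\mathrm{Poisson}(\lambda)\le m)\min(\alpha,1/C)>\theta\alpha .$$
Choose $\beta>0$ with $\beta\big(\frac1{4\gamma}+\frac1{2C}\big)\le\rho_m$.

Every sketch of order at most $m$ satisfies $r\ge\rho_mb$. It also satisfies $a\le C+b$, since $U$ and $B'$ are independent given $B$. Fano's and Pinsker's inequalities give $f\ge\frac12-\sqrt b\ge\frac12-\gamma-\frac b{4\gamma}$. So for $m_1\le m$, any $k$-feasible plan has
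$$\text{cost}\ge\beta(\tfrac12-\gamma)\Big(\tau+\frac1C\sum_tb(U_t)\Big)\ge\beta(\tfrac12-\gamma)\min(d,k/C).$$
By Theorem 5, every $\epsilon$-suboptimal pair has $I(X;M\mid P)/N\ge V(\beta)-\beta D=\Omega(k)$. Theorem 3(c) supplies the matching upper bound.

**Part (b).** Put $D_0=e^{-\lambda}k/(2C)$. Apply Lemma 9 with the zero profile to the unseen subpopulations, on the event $\mathcal G$. This shows that every pair has $D\ge D_0-o(k)$.

We have $\mu_0(\beta)=\beta/(2C)$. For $m\ge1$,
$$\min(\rho_m,\beta f_m)\le\mu_m(\beta)\le\rho_m\le\rho_1.$$
Theorem 5 therefore gives
$$\inf_{(\varphi,\mathcal A)}\Big\{\frac{I(X;M\mid P)}{Nk}+\beta\,\frac{D-D_0}k\Big\}\to\Psi(\beta),$$
where $\Psi(\beta)$ increases to $\Psi$ as $\beta\to\infty$.

If $D\le D_0+o(k)$, then $I(X;M\mid P)/(Nk)\ge\Psi(\beta)-o(1)$ for every fixed $\beta$. This proves necessity.

For sufficiency, fix $\beta$ and take pairs within $o(1)$ of the infimum. Both terms in the braces are at least $-o(1)$. These pairs thus satisfy
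$$I(X;M\mid P)\le(\Psi+o(1))Nk,\qquad D\le D_0+(\Psi/\beta+o(1))k.$$
Letting $\beta\to\infty$ sufficiently slowly completes the proof. ∎
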